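# Latent Information Gain Survives Mean-Field Inference: Optimal Active Learning with a Variational Encoder

Claude

*Autonomous unpublished manuscript*

## Abstract

Active learning of a surrogate for a stochastic simulator usually runs on a factorized variational posterior, while its theory assumes the exact one. Expected information gain in the output space (EIG, or BALD) equals Latent Information Gain (LIG) under exact inference, yet the two perform very differently in practice. We analyze both with the Gaussian encoder that maximizes the evidence lower bound. On a generic pool of $d$-dimensional features, EIG only ever queries $d^{1/2+o(1)}$ distinct candidates, and its error stays essentially at the prior level. LIG attains the optimal rate on every spanning pool. Its worst-case price for factorization is $\rho^{3/2}$, up to a logarithm, for an explicit geometric constant $\rho$. Replacing a squared norm in LIG by an inner product removes this price. For linear Gaussian simulators, the resulting rule is within an absolute constant of the best exact Bayesian policy, for every feature map of bounded signal-to-noise ratio and every budget. For identifiable exponential-family simulators, it attains the optimal asymptotic constant. Nonlinear decoders are covered if a vanishing fraction of the queries is forced.

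## 1 Introduction

Runs of a large stochastic simulator are expensive, so a learned surrogate should choose its own training runs. Wu et al. [1] do this with a Neural Process [2]. They score a candidate by decoding an imagined output, encoding it together with the data, and measuring how far the latent distribution moves. They call this score Latent Information Gain.

Their paper leaves a puzzle. Its Proposition 1, a form of Lindley's identity [3], says that LIG equals the output-space score EIG [4]. In its SEIR experiment, however, the final errors are 96.7 for LIG, 116.8 for random sampling and 261.6 for EIG. The authors conclude that uncertainty is better measured in the latent space. Their sample complexity theorem cannot decide this, because it uses the exact posterior.

We prove a form of their conclusion. A factorized encoder discards posterior correlations, and a score computed from its current output alone cannot see them. Those correlations still govern how the encoder's mean responds to a new observation. LIG measures this response and steers the design toward the directions that the encoder misrepresents. No assumption that the encoder is close to the posterior is needed.

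Our contributions are:

- **Failure of EIG.** With a factorized encoder, EIG is inconsistent on generic random features (Theorem 1).
- **Rate optimality of LIG.** We give a finite-time guarantee with a sharp exponent for the price of factorization (Theorems 2 and 3).
- **A score without that price.** Latent Cross Gain (LCG) uses the same encoder and decoder passes as LIG and competes with every adaptive policy (Theorem 2).
- **Non-conjugate simulators.** Asymptotic guarantees hold for count data, classification and nonlinear decoders, where LCG attains the best possible constant (Theorem 4).

## 2 Related Work

**Bayesian Active Learning and Experimental Design.** The asymptotic optimality of greedy design goes back to Kiefer and Wolfowitz [5] and Wynn [6], with adaptive versions by Paninski [7] and Pronzato [8]. For Gaussian models, the standard bound on the largest posterior variance after $T$ greedy queries is $O(\gamma_T/T)$, where $\gamma_T$ is the maximum information gain [9, 10]. Mussmann [11] gives a tight approximation ratio for greedy A-optimal design. These procedures use the exact posterior or the full information matrix. Our bound for LCG needs only the encoder. It also replaces $\gamma_T$ by the effective dimension, which can be smaller by a factor of order $\log T$ [12].

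**Approximate Inference.** Foster et al. [13] estimate information gain variationally, with a bias determined by the variational family. Foong et al. [14] observe failures of active learning with approximate Bayesian networks, and Odgers et al. [15] study errors in mean-field predictive variances. Closest to our question, Reason et al. [16] show that equivalent forms of predictive information gain separate under incoherent updates. They illustrate this with one acquisition step in a two-parameter mean-field regression. We determine the learning rates of whole acquisition sequences.

**Linear Response.** The idea that the sensitivity of a variational mean reveals posterior covariance comes from linear response theory [17]. LCG applies it through a covariance penalty in the sense of Efron [18], and resembles the contrastive estimator CLUB [19]. Our contribution is the design guarantees.

## 3 Methodology

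### 3.1 Surrogate Model and Encoder

A latent vector $z\in\mathbb R^d$ has prior $\mathcal N(0,I)$. Querying $\theta\in\Theta$ returns a fresh draw from $p(x\mid z^*,\theta)$, where the decoder $p$ is known and $z^*$ is unknown. Queries may be repeated.

Given the data, the encoder returns a maximizer $q=\mathcal N(\mu,\Sigma)$ of the evidence lower bound (ELBO) over diagonal $\Sigma$. Let $P$ be the map that keeps the diagonal of a matrix. Proposition 1 and Theorem 2 also allow any fixed block structure, such as one block per time step. In that case $P$ keeps the diagonal blocks.

### 3.2 Acquisition Functions

Draw $z\sim q$ and $\hat x\sim p(\cdot\mid z,\theta)$. Let $q^+=\mathcal N(\mu^+,\Sigma^+)$ be the encoder's output after $(\theta,\hat x)$ is added to the data. Define

$$
\mathrm{EIG}(\theta)=I(z;\hat x),\qquad
\mathrm{LIG}(\theta)=\mathbb E\,\mathrm{KL}(q^+\|q),
$$

$$
\mathrm{LCG}(\theta)=\mathbb E\big[(z-\mu)^\top\Sigma^{-1}(\mu^+-\mu)\big].
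$$

Each greedy policy queries a maximizer of its score, with a fixed tie-breaking rule.

We start with the Gaussian last-layer model of [1], allowing vector outputs:

$$
x=\Psi_\theta z+\epsilon,\qquad \epsilon\sim\mathcal N(0,I),\qquad F_\theta:=\Psi_\theta^\top\Psi_\theta\preceq I. \tag{1}
$$

We assume that $\{F_\theta\}$ is compact. After $t$ queries, put $V_t=I+\sum_{k\le t}F_{\theta_k}$ and $D_t=P(V_t)$, and define

$$
r_t(\theta)=\operatorname{tr}(F_\theta D_t^{-1}),\quad
s_t(\theta)=\operatorname{tr}(F_\theta V_t^{-1}),\quad
a_t(\theta)=\operatorname{tr}(F_\theta V_t^{-1}D_tV_t^{-1}).
$$

A bar denotes the maximum over $\theta$. The quantity $s_t(\theta)$ is the true posterior variance of the mean output.

**Proposition 1.** *In model (1),*

$$
\frac r4\le \mathrm{EIG}\le\frac r2,\qquad
\frac a8\le\mathrm{LIG}\le a+\frac r4,\qquad
\frac s2\le\mathrm{LCG}\le s,\qquad s^2\le ar .
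$$

The proof is in Appendix A.1. By the last inequality, the more EIG underrates a candidate, the more LIG overrates it. The difficulty is to show that overrated candidates do not consume the budget.

### 3.3 Theoretical Analysis

In model (1), draw $z^*$ from the prior and define the risk

$$
R_T=\max_\theta\mathbb E\,|\Psi_\theta(\mu_T-z^*)|^2 .
$$

Let $R_T^*$ be the infimum of this risk over all adaptive policies and all predictors, with no restriction on inference.

**Theorem 1 (EIG collapses).** *Fix $c_0>1$ and $\alpha>0$. Let the pool consist of $N\in[2d,d^{c_0}]$ scalar-output candidates with independent features $\psi_j\sim\mathcal N(0,I/(2d))$. With probability tending to one as $d\to\infty$, greedy EIG queries at most $d^{1/2+\alpha}$ distinct candidates in its entire infinite run, and*

$$
\inf_T R_T\ge(1-o(1))R_0 .
$$

The same holds for maximum predictive standard deviation and maximum predictive entropy, since both are increasing functions of $r$. The proof is in Appendix A.2.

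Let $\mathcal M=\operatorname{conv}\{F_\theta\}$, and define the effective dimension

$$
d_{\rm eff}(n)=\max_{M\in\mathcal M}\operatorname{tr}\big(nM(I+nM)^{-1}\big).
$$

Let $\rho\in[1,\infty]$ be the least number such that, for every $\theta$, some $M\in\mathcal M$ satisfies $P(F_\theta)\preceq\rho M$. It is finite whenever the pool *spans*, meaning that $\mathcal M$ contains a positive definite matrix. Note that $d_{\rm eff}(\rho T)\le\min\{d,\rho\, d_{\rm eff}(T)\}$.

**Theorem 2 (latent scores are rate-optimal).** *There is an absolute constant $C$ such that, in model (1) and for every $T\ge1$:*

1. *$R_T^*\ge d_{\rm eff}(T)/(2T)$.*
2. *If $\rho<\infty$, greedy LIG has $R_T\le C\rho^{3/2}\log(e\rho)\,d_{\rm eff}(\rho T)/T$.*
3. *Greedy LCG has $R_T\le C\,d_{\rm eff}(T)/T\le 2CR_T^*$.*

**Theorem 3 (the exponent is sharp).** *For every $\rho\ge1$ and every even $d\ge\max\{4,2\sqrt\rho\}$, there is a spanning pool of three candidates with constant $\rho$ on which greedy LIG has*

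$$
\liminf_{T\to\infty}TR_T\ge\rho^{3/2}d/16 .
$$

Both proofs are in Appendix A.3.

We now drop conjugacy. Let $\Theta$ be finite, fix $z^*$, and let the decoder have density

$$
p(x\mid z,\theta)=\exp\big\{\langle\eta_\theta(z),x\rangle-A_\theta(\eta_\theta(z))\big\}
$$

with respect to some base measure. We assume:

- **(A1)** $A_\theta$ is finite everywhere, $\nabla^2A_\theta\succ0$, and $A_\theta$ and each of its derivatives grow at most exponentially.
- **(A2)** $\eta_\theta$ is $C^3$, with bounded derivatives of orders one to three.
- **(A3)** For some $c>0$ and all $z$, $\sum_\theta|\eta_\theta(z)-\eta_\theta(z^*)|^2\ge c\min\{1,|z-z^*|^2\}$.

Condition (A1) covers Poisson, binomial and multinomial outputs, and Gaussian outputs with known covariance. Condition (A3) expresses identifiability.

Let $F_\theta$ now be the Fisher information at $z^*$, and define $V_t,D_t,r_t,s_t,a_t,\mathcal M,\rho$ from it as before. By (A3), the pool spans. If every $\eta_\theta$ is linear, we use the unmodified greedy policy. Otherwise, rounds $\lceil k^{10/9}\rceil$, $k\ge1$, are *forced* and cycle through $\Theta$. There are $O(T^{0.9})$ such rounds up to time $T$.

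**Theorem 4 (non-conjugate simulators).** *Assume (A1)–(A3). Every query sequence satisfies $\liminf T\bar s_T\ge d$. Almost surely,*

$$
\text{LIG:}\quad\limsup_{T\to\infty}T\bar s_T\le C\rho^{3/2}\log(e\rho)\,d,
\qquad
\text{LCG:}\quad\lim_{T\to\infty}T\bar s_T=d,
$$

*where $C$ is absolute. Under either policy, almost surely,*

$$
\mu_T-z^*=V_T^{-1}\sum_{t\le T}\nabla_z\log p(x_t\mid z^*,\theta_t)+o(T^{-1/2}). \tag{2}
$$

By (2), the encoder's mean has the efficient first-order expansion, and $\bar s_T$ is the corresponding worst-case prediction variance. The proof is in Appendix A.4.

## 4 Examples

**The sphere.** If the feature set is invariant under sign changes of coordinates, averaging over those changes gives $\rho=1$. This includes the unit sphere used in [1]. Theorem 2 then gives $\mathbb E|\mu_T-z^*|^2=O(d^2/T)$. This is the rate obtained in [1] with the exact posterior.

**Gaussian pools.** In Theorem 1, with high probability, all squared feature entries are $O(\log d/d)$ and all eigenvalues of $N^{-1}\sum_j\psi_j\psi_j^\top$ are of order $1/d$ [20]. Hence $\rho=O(\log d)$. The same encoder therefore produces the following risks.

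| Score | Risk $R_T$ |
|---|---|
| EIG | $1/2-o(1)$ for every $T$ |
| LIG | $O(d\log^2d/T)$ |
| LCG | $O(d/T)$ |

**Wide layers.** If the width exceeds the rank of the pool, $\rho$ may be infinite. The bound for LCG still holds, and its constant does not depend on the width.

## 5 Conclusion

Under factorized inference, the choice between equivalent formulas for information gain can decide whether a surrogate is learned at all. EIG can collapse, LIG retains the optimal rate, and LCG also retains the optimal asymptotic constant.

The results assume a fixed, correct decoder, exact ELBO maximization and exact expectations. They identify a mechanism for the gap reported in [1], but do not show that it is the only one at work in those experiments. Amortization error, Monte Carlo cost, the logarithm in Theorem 2, and the need for forced rounds with nonlinear decoders remain open.

## A Theoretical Analysis

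### A.1 The Three Scores

*Proof of Proposition 1.* The posterior is Gaussian with precision $V$. Minimizing the KL divergence from $q$ to it gives the exact mean and $\Sigma=D^{-1}$. Put $G=\Psi V^{-1}\Psi^\top$ and $G'=\Psi D^{-1}\Psi^\top$. Both lie between $0$ and $I$. The identity $\mathrm{EIG}=\frac12\log\det(I+G')$ gives the first claim.

Next,

$$
\mu^+-\mu=V^{-1}\Psi^\top(I+G)^{-1}(\hat x-\Psi\mu),
$$

and $\hat x-\Psi\mu$ is centered with covariance $I+G'$. Let $u_i\in[0,1]$ be the eigenvalues of $D^{-1/2}P(F)D^{-1/2}$, which sum to $r$. Then

$$
2\,\mathrm{LIG}=\operatorname{tr}\big(DV^{-1}\Psi^\top Q\,\Psi V^{-1}\big)+\sum_i\Big(\log(1+u_i)-\frac{u_i}{1+u_i}\Big), \tag{3}
$$

where $Q=(I+G)^{-1}(I+G')(I+G)^{-1}$ lies between $I/4$ and $2I$. Each summand lies between $0$ and $u_i^2/(1+u_i)\le u_i/2$. This proves the second claim.

Substituting $\hat x-\Psi\mu=\Psi(z-\mu)+\epsilon$ gives $\mathrm{LCG}=\operatorname{tr}(G(I+G)^{-1})$, which proves the third. Finally, Cauchy–Schwarz in the Frobenius inner product gives, for every $B\succeq0$,

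$$
\operatorname{tr}(BV^{-1})^2\le\operatorname{tr}(BV^{-1}DV^{-1})\operatorname{tr}(BD^{-1}). \tag{4}
$$

Take $B=F$. ∎

### A.2 Collapse of Expected Information Gain

*Proof of Theorem 1.* We may assume $\alpha\le1/50$. The notation $\tilde O$ hides powers of $\log d$.

Put $y_{ji}=2d\psi_{ji}^2$, $v_j=y_j-\mathbf 1$ and $b_j=\sum_i v_{ji}$. The $y_{ji}$ are independent $\chi^2_1$ variables. After queries $j_1,\dots,j_t$, the diagonal of $D_t$ is proportional to $\mathbf 1+u_t$, where

$$
u_t=\frac1{2d+t}\sum_{l\le t}v_{j_l}.
$$

Let $G(u)=\sum_i\log(1+u_i)$. Greedy EIG maximizes

$$
\langle v_j,\nabla G(u_t)\rangle=b_j+\langle v_j,h_t\rangle,\qquad h_{ti}=-\frac{u_{ti}}{1+u_{ti}}. \tag{5}
$$

We analyze the run restricted to the candidates of largest norm, and then show that no other candidate ever wins.

**Step 1: a typical pool.** Let $\bar\Phi$ be the standard normal tail and let $k=d^{(1+\alpha)/2}$. Choose $\tau$ with $N\bar\Phi(\tau+1)=k$, so that $\tau\asymp\sqrt{\log d}$. Define

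$$
J=\{j:b_j\ge\tau\sqrt{2d}\},\qquad J'=\{j:b_j\ge(\tau+1)\sqrt{2d}\}.
$$

Cramér's theorem [21] gives $\Pr(b_j\ge x\sqrt{2d})\sim\bar\Phi(x)$ for $0\le x=o(d^{1/6})$. Thus $|J'|\sim k$ and $|J|=kd^{o(1)}$ with high probability.

Put $\kappa=d^{-1/10}$. The following also hold with high probability.

1. For all indices, $y_{ji}=\tilde O(1)$, $|b_j|=\tilde O(\sqrt d)$ and $|v_j|^2\ge d$. For $j\ne l$, $|\langle v_j,v_l\rangle|=\tilde O(\sqrt d)$.
2. The average $\bar v$ of $v_j$ over $J'$ has $\|\bar v\|_\infty=\tilde O(k^{-1/2})$.
3. For each $i$, at most $C\sqrt\kappa\,|J|\le d^{0.47}$ members of $J$ have $y_{ji}\le\kappa$.

Property 1 follows from Bernstein and Chernoff bounds and a union bound. For the other two, condition on all the $b_j$. The directions of the $\psi_j$ remain independent and uniform. Each $y_{ji}$ is then uniformly subexponential with mean $1+b_j/d$, and $\Pr(y_{ji}\le\kappa)=O(\sqrt\kappa)$. The same bounds apply.

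**Step 2: the restricted run.** Restrict the greedy policy to $J$. We show by induction that $1+u_{ti}\ge\kappa/2$ for all $t$ and $i$. This holds at $t=0$. Suppose that it holds before time $t$.

The update is the Frank–Wolfe step

$$
u_{l+1}=u_l+\frac{v_{j_{l+1}}-u_l}{2d+l+1}.
$$

For $l<t$, all coordinates of $\mathbf 1+u$ stay above $\kappa/4$ along this step. Taylor's formula, greediness and concavity give, for every $v\in\mathcal K:=\operatorname{conv}\{v_j:j\in J\}$,

$$
(2d+l+1)G(u_{l+1})\ge(2d+l)G(u_l)+G(v)-\frac{L}{2d+l+1},
$$

where $L=\tilde O(d/\kappa^2)$. Summing yields

$$
G(u_t)\ge\frac{tG(v)-L\log(1+t/(2d))}{2d+t}. \tag{6}
$$

By property 2, $G(\bar v)\ge\sum_i\bar v_i-|\bar v|^2\ge\sqrt{2d}-\tilde O(d/k)\ge0$. Therefore

$$
\sum_i\big(u_{ti}-\log(1+u_{ti})\big)\le\max_jb_j+\frac L{2d}=\tilde O(\sqrt d).
$$

Since $u_{ti}\le\tilde O(1)$, this gives $|u_t|^2=\tilde O(\sqrt d)$.

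Write $u_t=\sum_jw_jv_j$, with $w_j\ge0$ and $\sum_jw_j\le1$. Property 1 gives $|u_t|^2\ge d|w|^2-\tilde O(\sqrt d)$, so $|w|=\tilde O(d^{-1/4})$. By property 3 and Cauchy–Schwarz, the candidates with $y_{ji}\le\kappa$ have total weight $o(1)$. Hence

$$
1+u_{ti}=\Big(1-\sum_jw_j\Big)+\sum_jw_jy_{ji}\ge\kappa/2,
$$

which closes the induction.

At most $4|u_t|^2$ coordinates of $u_t$ are below $-1/2$. Uniformly in $t$, we obtain

$$
|h_t|=\tilde O(d^{0.35}),\qquad \|h_t\|_1\le2\sqrt d\,|u_t|+\tilde O(\sqrt d/\kappa)=\tilde O(d^{3/4}).
$$

Averaging (5) over $J'$ shows that the best score in $J$ is always at least $(\tau+1)\sqrt{2d}-o(\sqrt d)$.

**Step 3: late times.** Let $u^*$ maximize $G$ on $\mathcal K$. Optimality gives $\sum_i(1+v_i)/(1+u_i^*)\le d$ for $v\in\mathcal K$. Taking $v=\bar v$ gives $\sum_i(1+u_i^*)^{-1}\le2d$.

The point $u_t$ is a mixture of a point of $\mathcal K$ and $0$, with weight $2d/(2d+t)$ on $0$. Thus $\langle\nabla G(u^*),u_t-u^*\rangle\le2d^2/t$. On the relevant region, $G$ is strongly concave with modulus $1/\tilde O(1)$. Applying (6) with $v=u^*$ gives

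$$
|u_t-u^*|^2=\tilde O(d^2)\,\frac{\log t}{t}\qquad(t\ge2).
$$

Since $|h_t-h_{t'}|\le4\kappa^{-2}|u_t-u_{t'}|$, every score (5) changes by $o(1)$ after time $d^4$.

**Step 4: the other candidates.** Condition on $J$ and its feature vectors. This fixes the restricted run. For $j\notin J$, the vector $v_j$ has its original law conditioned on an event of probability at least $1/2$. Bernstein's inequality gives

$$
\Pr\big(|\langle v_j,h_t\rangle|>d^{0.4}\big)\le4\exp(-d^{0.04}).
$$

Take a union bound over $j\notin J$ and $t\le d^4$, and use Step 3. At all times, every score outside $J$ is at most $\tau\sqrt{2d}+o(\sqrt d)$. The full run therefore equals the restricted run.

On the orthogonal complement of $\{\psi_j:j\in J\}$, the posterior covariance remains $I$. The matrix $\hat M=N^{-1}\sum_j\psi_j\psi_j^\top$ has trace $1/2+o(1)$ and norm $O(1/d)$ with high probability. Thus

$$
R_T\ge\operatorname{tr}(\hat MV_T^{-1})\ge\operatorname{tr}\hat M-|J|\,\|\hat M\|=\tfrac12-o(1),
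$$

while $R_0=\max_j|\psi_j|^2=1/2+o(1)$. ∎

### A.3 Sample Efficiency of the Latent Scores

Put $\Lambda(n)=\max_{M\in\mathcal M}\log\det(I+nM)$, and define

$$
\Phi_t=\operatorname{tr}(D_tV_t^{-1})-d,\qquad
\mathcal E_t=\Phi_t+18\rho\big(\Lambda(\rho t)-\log\det D_t\big).
$$

In model (1), $\Phi_t$ is twice the symmetrized KL divergence between the encoder and the posterior. The potential records that a query with large LIG either gains information or reduces the encoder's error.

**Lemma 1.** *Let $\{F_\theta\}$ be any compact set of positive semidefinite matrices with $\rho<\infty$, and put $K=172\rho\log(e\rho)\,d_{\rm eff}(\rho T)$. For every query sequence, $\mathcal E_t\ge0$ and $\bar s_t\le\sqrt\rho\,\bar a_t$. If $1\le t\le T$ and the next query $\theta$ satisfies*

$$
F_\theta\preceq V_t,\qquad \bar a_t\le8a_t(\theta)+2r_t(\theta), \tag{7}
$$

*then*

$$
t\mathcal E_{t+1}-(t-1)\mathcal E_t\le2K-t\bar a_t/64. \tag{8}
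$$

*Proof of Theorem 2.* Under any adaptive policy, the posterior covariance is $V_T^{-1}$. Write $\mathbb EV_T=I+TM$ with $M\in\mathcal M$. By convexity of inversion, every predictor has risk at least $\ell:=\max_\theta\operatorname{tr}(F_\theta(I+TM)^{-1})$. The map $B\mapsto\operatorname{tr}(B(I+B)^{-1})$ is monotone. Comparing $TM'$ with $T(M+M')$ therefore gives, for every $M'\in\mathcal M$,

$$
\operatorname{tr}\big(TM'(I+TM')^{-1}\big)\le\operatorname{tr}\big(T(M+M')(I+TM)^{-1}\big)\le2T\ell .
$$

This proves part 1.

By Proposition 1, greedy LIG satisfies (7) in every round. Summing (8) gives $\sum_{t\le T}t\bar a_t\le128KT$. Since $\bar s_t$ is nonincreasing, $R_T=\bar s_T\le256\sqrt\rho\,K/T$. This proves part 2.

Greedy LCG chooses $\theta$ with $s_t(\theta)\ge\bar s_t/2$. Apply Lemma 1 with $P$ equal to the identity map. Then $a=r=s$ and $\rho=1$, so (7) holds and part 3 follows. ∎

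*Proof of Lemma 1.* We drop the index $t$ and put $\delta=d_{\rm eff}(\rho T)$.

The Schur complement formula gives $P(V^{-1})\succeq D^{-1}$. Hence $\operatorname{tr}(BD^{-1})\le\operatorname{tr}(BV^{-1})$ whenever $B=P(B)\succeq0$. Taking $B=D$ shows that $\Phi\ge0$.

For $B=P(F_\theta)$, we have $\operatorname{tr}(BD^{-1})=r(\theta)$ and $\operatorname{tr}(BV^{-1}DV^{-1})\le\rho\bar a$. Thus (4) gives

$$
r(\theta)\le\operatorname{tr}(P(F_\theta)V^{-1})\le\sqrt{\rho\bar a\,r(\theta)}. \tag{9}
$$

It follows that $\bar r\le\rho\bar a$ and $\bar s\le\sqrt{\bar a\bar r}\le\sqrt\rho\,\bar a$. Also $D-I\preceq\rho tM$ for some $M\in\mathcal M$. Hence $\log\det D\le\Lambda(\rho t)$ and $\mathcal E_t\ge0$.

**Drift.** Let $F$, $a$ and $r$ refer to the chosen query. Since $F\preceq V$, we have $V^{-1}-(V+F)^{-1}\succeq\frac12V^{-1}FV^{-1}$. By (7) and (9),

$$
\Phi_{t+1}-\Phi_t\le\sqrt{\rho\bar ar}-\frac a2
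\le\Big(\frac{\bar a}{32}+8\rho r\Big)-\frac{\bar a}{16}+\frac r8
\le-\frac{\bar a}{32}+9\rho r .
$$

Since $P(F)\preceq D$, the quantity $\log\det D$ grows by at least $r/2$. Concavity of $n\mapsto\log\det(I+nM)$ gives $\Lambda(\rho(t+1))-\Lambda(\rho t)\le\delta/t$. Therefore

$$
\mathcal E_{t+1}-\mathcal E_t\le-\bar a/32+K/t. \tag{10}
$$

**Size.** Apply (4) with $B=D-I$ to get

$$
\Phi\le\operatorname{tr}((D-I)V^{-1})\le\sqrt{\rho t\bar a\,\delta}\le t\bar a/128+32\rho\delta .
$$

Let $\beta=1/(2304\rho^2)$. The derivative of $\log\det(I+nM)$ with respect to $\log n$ is at most $d_{\rm eff}(n)$. Hence $\Lambda(\rho t)-\Lambda(\beta t)\le\delta\log(\rho/\beta)$. Moreover,

$$
\Lambda(\beta t)\le\max_M\log\det(D+\beta tM)\le\log\det D+\beta t\rho\bar a ,
$$

where we used $\bar r\le\rho\bar a$. Combining these bounds,

$$
\mathcal E_t\le t\bar a/64+\rho\delta\big(32+18\log(2304\rho^3)\big)\le t\bar a/64+K .
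$$

Adding this to $t$ times (10) proves (8). ∎

*Proof of Theorem 3.* Let $m=d/2$ and $u=m^{-1/2}\mathbf 1\in\mathbb R^m$. On $\mathbb R^m\oplus\mathbb R^m$, take $\Psi_j=F_j^{1/2}$, where

$$
F_1=uu^\top\oplus0,\qquad F_2=\frac I{\rho m}\oplus0,\qquad
F_3=0\oplus\Big((1-\rho^{-1})uu^\top+\frac I{\rho m}\Big).
$$

We have $P(F_1)=\rho F_2$, $P(F_2)=F_2$ and $P(F_3)\preceq\rho F_3$. The last relation is tight on $u^\perp$, so the constant of the pool is $\rho$.

The pool spans, so Theorem 2 gives $V_t\succeq ctI$ for some $c>0$. By (3), $2\,\mathrm{LIG}=a_t+o(1/t)$. Let $n_j$ count the queries of candidate $j$, and put $b=(m-1)\rho$. Since $n_3\to\infty$,

$$
a_t(3)=(1+o(1))\frac{\operatorname{tr}(P(F_3)F_3^{-1})}{n_3}\ge\frac{b-o(1)}t ,
$$

with the inverse taken on the second block. Every chosen candidate therefore has $ta_t\ge b-o(1)$.

Put $x=1+n_2/(\rho m)$ and $y=n_1$. On the first block, $V=xI+yuu^\top$ and $D=(x+y/m)I$. Thus

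$$
a_t(1)\le\frac{x+y/m}{y^2},\qquad a_t(2)\le\frac{x+y/m}{\rho x^2}.
$$

Let $\bar x=\limsup x/t$, $\bar y=\limsup y/t$ and $w=\bar x+\bar y/m$. The ratio $y/t$ increases only when candidate 1 is chosen, and $x/t$ only when candidate 2 is chosen. Passing to those times gives $\bar y^2\le w/b$ and $\bar x^2\le w/(\rho b)$. If a candidate is chosen only finitely often, its bound is trivial.

Since $m\ge\sqrt\rho$, we get $w\le2\sqrt{w/(\rho b)}$. Hence $w\le4/(\rho b)$ and $\bar x+\bar y\le4/(b\sqrt\rho)$. Finally, $R_t\ge s_t(1)=1/(x+y)$ and $m-1\ge d/4$. ∎

### A.4 Non-Conjugate Simulators

Attach an independent sequence of outputs to each candidate, revealed as it is queried. Let $n_\theta$ be its query count and let $e_\theta$ be its sample mean minus its true mean. By the law of the iterated logarithm, $n_\theta|e_\theta|^2\lesssim\log(2+n_\theta)$ almost surely. Fix such an outcome and take $t$ large. Implicit constants may depend on the model and the outcome, but not on $t$ or $\hat x$.

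**The objective.** Put $\eta_\theta^*=\eta_\theta(z^*)$ and $\delta_\theta=\eta_\theta(z)-\eta_\theta^*$. Up to a constant, the negative log posterior is

$$
U(z)=\sum_\theta n_\theta\big[\tilde A_\theta(\delta_\theta)-\langle e_\theta,\delta_\theta\rangle\big]+\tfrac12|z|^2,
$$

where convexity and (A1) give

$$
\tilde A_\theta(\delta):=A_\theta(\eta_\theta^*+\delta)-A_\theta(\eta_\theta^*)-\langle\nabla A_\theta(\eta_\theta^*),\delta\rangle\gtrsim\min\{|\delta|,|\delta|^2\}.
$$

Write $\Sigma=\operatorname{diag}(\sigma_i^2)$ and $\omega=(\mu,\sigma)$. With $\xi\sim\mathcal N(0,I)$, the encoder minimizes

$$
L(\omega)=\mathbb EU(\mu+\sigma\circ\xi)-\sum_i\log\sigma_i .
$$

This function is coercive, and we allow any measurable choice of minimizer. Stationarity and Gaussian integration by parts give

$$
\sigma_i^{-2}=\mathbb E_q\,\partial_i^2U. \tag{11}
$$

An imagined observation changes $L$ to $L+f$. Put $\Delta=\omega^+-\omega$, $g=\nabla f(\omega)$ and $X=1+|\hat x|$. Then

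$$
H\Delta=-g, \tag{12}
$$

where $H$ is the average Hessian of $L+f$ between $\omega$ and $\omega^+$. The logarithmic term contributes $\operatorname{diag}(1/(\sigma_i\sigma_i^+))$ to the $\sigma$ block of $H$.

**Large imagined outputs.** The likelihood terms, including the imagined one, are at least $-C(t+X)(1+|z|)$. Comparing $q^+$ with the prior shows that its KL divergence to the prior is $O((t+X)^2)$. Hence $|\omega^+|\lesssim t+X$.

Suppose that $\omega$ is bounded. Then (11) gives $\sigma_i^{-2}\lesssim t$, so $\mathrm{KL}(q^+\|q)\lesssim(t+X)^3$. By (A1), all moments of $X$ are bounded. Thus the event $X>t^{0.01}$ contributes $O(t^{-2})$ to each score computation below.

Put $\zeta(x,z)=\nabla_z\log p(x\mid z,\theta)$. Since $\Delta$ grows at most linearly in $\hat x$, integration by parts in $z$ gives

$$
\mathrm{LCG}(\theta)=\mathbb E\langle\zeta(\hat x,z),\Delta_\mu\rangle. \tag{13}
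$$

Call a run *explored* if there is $c>0$ such that, for all large $t$, (A3) holds with the sum restricted to candidates having $n_\theta\ge ct^{0.9}$. Letting $z\to z^*$ shows that then $\lambda_t:=\lambda_{\min}(V_t)\gtrsim t^{0.9}$.

**Lemma 2.** *On an explored run,*

$$
2\,\mathrm{LIG}=(1+o(1))a_t+o(1/t),\qquad \mathrm{LCG}=(1+o(1))s_t+o(1/t).
$$

*If also $\lambda_t\gtrsim t$, then (2) holds.*

**Lemma 3.** *If every $\eta_\theta$ is linear, both unmodified greedy policies have $\lambda_t\gtrsim t$.*

*Proof of Theorem 4.* Since the pool spans, $\operatorname{tr}V_T^{-1}\le C'\bar s_T$ for a model constant $C'$. Also $T\bar s_T\ge\operatorname{tr}((V_T-I)V_T^{-1})=d-\operatorname{tr}V_T^{-1}$. Hence $\bar s_T\ge d/(T+C')$, which is the lower bound.

With forced rounds, the run is explored by construction. For linear decoders, Lemma 3 shows that the candidates with $n_\theta\ge ct$ span when $c$ is small, so the run is again explored.

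We have $\sqrt\rho\,\bar a_t\ge\bar s_t\gtrsim1/t$. By Lemma 2, in unforced rounds LIG chooses $a_t\ge(1-o(1))\bar a_t$ and LCG chooses $s_t\ge(1-o(1))\bar s_t$. Thus (7) holds in all late unforced rounds. For LCG we again use Lemma 1 with the identity map in place of $P$.

In a forced round, the definition of $\mathcal E_t$ gives

$$
t\mathcal E_{t+1}-(t-1)\mathcal E_t\lesssim t/\lambda_t+\log t .
$$

These terms sum to $O(T)$. Summing (8) over the other rounds yields $\bar s_T\lesssim1/T$, and therefore $\lambda_T\gtrsim T$. With this improvement, the forced rounds contribute only $O(T^{0.9}\log T)$. Summing again, and using $d_{\rm eff}\le d$, proves the bound for LIG. Lemma 2 gives (2).

For LCG, put $Y_t=\Lambda(t)-\log\det V_t\ge0$. Concavity gives

$$
Y_t\le t\bar s_t-d+o(1),\qquad \Lambda(t+1)-\Lambda(t)\le d/t .
$$

In an unforced round, $\log\det V_t$ grows by at least $\bar s_t-o(1/t)$. Hence $tY_{t+1}-(t-1)Y_t\le o(1)$. In a forced round, this difference is at most $O(1)$. Summing gives $Y_t\to0$.

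Consequently, $V_t/t$ converges to the unique maximizer $M^*$ of $\log\det$ on $\mathcal M$. Its first-order condition is $\max_\theta\operatorname{tr}(F_\theta(M^*)^{-1})=d$, as in [5]. Thus $t\bar s_t\to d$. ∎

*Proof of Lemma 2.* Assume $X\le t^{0.01}$.

**Localization.** A candidate that is sampled infinitely often contributes at least $cn_\theta\min\{1,|\delta_\theta|^2\}-C\log t$ to $U$. The finitely many other observations and the imagined one contribute at least $-CX(1+|z|)$. The KL divergence to the prior absorbs this term at a cost of $O(X^2)$.

Comparison with $\mathcal N(z^*,I/t)$ therefore gives

$$
t^{0.9}\,\mathbb E_{q^+}\min\{1,|z-z^*|^2\}\lesssim\log t+X^2 .
$$

The same holds for $q$ without the term $X^2$. For a Gaussian vector, $|z-z^*|^2$ exceeds half its mean with probability bounded below, by the Paley–Zygmund inequality. Hence both $\omega$ and $\omega^+$ lie within $O(t^{-0.44})$ of $(z^*,0)$.

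**Expansion.** We have $\nabla^2U(z^*)=V+O(\sqrt{t\log t})$, and the third derivatives of $U$ are $O(te^{C|z|})$. In the neighborhood just found, the Hessian of $\mathbb EU(\mu+\sigma\circ\xi)$ is therefore $V\oplus D+O(t^{0.56})$. With $\hat\zeta=\zeta(\hat x,z^*)$, we obtain

$$
H=V\oplus D'+O(t^{0.56}),\qquad g=(-\hat\zeta,0)+O(Xt^{-0.44}),
$$

for a diagonal matrix $D'\succeq D$. Since $\lambda_t\gtrsim t^{0.9}$, equation (12) gives

$$
\Delta=(V^{-1}\hat\zeta,0)+O(Xt^{-1.24}). \tag{14}
$$

By (11), $\sigma_i^{-2}=(1+o(1))D_{ii}\lesssim t$. The second moment of $\hat x-\nabla A_\theta(\eta_\theta^*)$ converges to $\nabla^2A_\theta(\eta_\theta^*)\succ0$. Hence $\mathbb E\hat\zeta\hat\zeta^\top$ lies between $(1-o(1))F_\theta$ and $(1+o(1))F_\theta$.

Insert (14) into

$$
2\,\mathrm{KL}(q^+\|q)=\sum_i\frac{\Delta_{\mu_i}^2}{\sigma_i^2}+O\Big(\sum_i\frac{\Delta_{\sigma_i}^2}{\sigma_i^2}\Big).
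$$

The expectation is $(1+o(1))a_t+O(t^{-0.74}\sqrt{a_t}+t^{-1.48})$. This proves the formula for LIG.

The difference $\zeta(\hat x,z)-\hat\zeta$ has $L^2$ norm $O(t^{-0.44})$. Inserting (14) into (13) gives $\mathrm{LCG}=(1+o(1))s_t+O(t^{-1.24})$.

Finally, stationarity in $\mu$ gives $0=\nabla U(z^*)+V(\mu-z^*)+O(t^{0.12})$. When $\lambda_t\gtrsim t$, this proves (2). ∎

To prove Lemma 3, we must control minimizers when query counts have very different sizes. The next lemma extends a known fact about weighted least squares [22].

**Lemma 4.** *Fix matrices $B_1,\dots,B_n$ with trivial common kernel. Suppose that*

$$
0\le\varphi_-(|y|)\le\varphi_l(y)\le\varphi_+(|y|),
$$

*where $\varphi_-(x)\to\infty$ as $x\to\infty$ and $\varphi_+$ is finite and nondecreasing. Every minimizer of $\sum_lw_l\varphi_l(B_lv)$ is bounded by a constant that depends only on the $B_l$ and $\varphi_\pm$, uniformly over $w_l>0$.*

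*Proof of Lemma 3.* Write $\eta_\theta(z)=\Psi_\theta z$ and $N=|\Theta|$. Now $L+f$ is $1$-strongly convex, and (11) gives $\sigma_i,\sigma_i^+\le1$. Call $\theta$ *heavy* if $n_\theta\ge t/(3N)$.

**Step 1: boundedness.** Fix $\sigma$ at its optimal value and view $L$ as a function of $\mu$. Each infinitely sampled candidate contributes $n_\theta\varphi_\theta(\Psi_\theta\mu)$. Since $e_\theta\to0$, these functions satisfy the bounds of Lemma 4 after adding constants. The lower bound follows from Jensen's inequality, and the upper bound from (A1).

The prior and the finitely many remaining observations form one more such term, with matrix $I$ and weight $1$. Hence $\omega$ is bounded.

The same argument bounds $\omega^+$ when $\theta$ is heavy and $X\le t^{0.01}$, because the sample mean of $\theta$ then changes by $o(1)$. For any $\theta$, strong convexity gives $|\Delta|\le|g|\lesssim X$. Thus $\omega^+$ is also bounded when $X$ is bounded.

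**Step 2: curvature.** Define

$$
B_\theta(u,v)=\big(\Psi_\theta u,\ (|\Psi_\theta^{(i)}|\,v_i)_{i\le d}\big),
$$

where $\Psi_\theta^{(i)}$ is the $i$th column. One observation at $\theta$ contributes the Hessian form

$$
\mathbb E\Big[(u+v\circ\xi)^\top\Psi_\theta^\top\,\nabla^2A_\theta\big(\Psi_\theta(\mu+\sigma\circ\xi)\big)\,\Psi_\theta(u+v\circ\xi)\Big].
$$

It vanishes exactly when $B_\theta(u,v)=0$. By compactness, it is comparable to $|B_\theta(u,v)|^2$ for bounded $\omega$. Whenever $\omega^+$ is bounded, (11) therefore gives

$$
\sigma_i^{-2}\asymp(\sigma_i^+)^{-2}\asymp D_{ii},\qquad
H\asymp V\oplus D,\qquad
\mathrm{KL}(q^+\|q)\asymp\Delta^\top(D\oplus D)\Delta. \tag{15}
$$

**Step 3: both scores are $\gtrsim s_t(\theta)$.** We have $V\preceq dD$. On an event $X\le C_1$, equations (12) and (15) give

$$
\mathrm{KL}(q^+\|q)\gtrsim g^\top H^{-1}g\gtrsim g_\mu^\top V^{-1}g_\mu,
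\qquad g_\mu=\Psi_\theta^\top(\mathbb E\hat x-\hat x).
$$

The covariance of $\hat x$ is at least $\mathbb E_q\nabla^2A_\theta(\Psi_\theta z)\succeq cI$, and its fourth moments are bounded. For a large fixed $C_1$, truncation retains half of this lower bound. Taking expectations proves the claim for LIG.

For LCG, let $\hat x'$ be a conditionally independent copy of $\hat x$ given $z$. By (13),

$$
\mathrm{LCG}=\tfrac12\mathbb E\big\langle\Psi_\theta^\top(\hat x-\hat x'),\ \mu^+(\hat x)-\mu^+(\hat x')\big\rangle .
$$

The two refitted objectives differ by a linear term. The integrand is therefore $\tilde g^\top\tilde H^{-1}\tilde g\ge0$, where $\tilde g=(\Psi_\theta^\top(\hat x-\hat x'),0)$ and $\tilde H$ is the average Hessian between the two minimizers. When both outputs are bounded, $\tilde H\asymp V\oplus D$. The same truncation argument applies.

**Step 4: heavy candidates have scores $\lesssim1/t$.** Let $\theta$ be heavy and let $X\le t^{0.01}$. We can write $g=B_\theta^\top h$ with $|h|\lesssim X$. By (12), $\Delta$ minimizes

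$$
\tfrac12\Delta^\top H\Delta+\langle h,B_\theta\Delta\rangle .
$$

By Step 2, the quadratic part is a positively weighted sum of uniformly conditioned quadratic forms in the vectors $B_{\theta'}\Delta$, in $\Delta$, and in the coordinates $\Delta_{\sigma_i}$. The form for $\theta$ has weight $n_\theta+1$.

Complete the square in that form and rescale $\Delta$ by $(n_\theta+1)/X$. Lemma 4 gives $|\Delta|\lesssim X/t$. Equations (13) and (15), together with the bound for large imagined outputs, prove the claim.

**Conclusion.** Among rounds $T/2,\dots,T$, some candidate is chosen more than $T/(3N)+1$ times. At the time $t$ just before its last such selection, it is heavy and has the largest score. Steps 3 and 4 give $\bar s_T\le\bar s_t\lesssim1/T$. Since the pool spans, $\lambda_T\gtrsim T$. ∎

*Proof of Lemma 4.* Order the weights so that $w_1\ge\dots\ge w_n$. There are only finitely many possible orders. Let $v$ be a minimizer, and let $\Pi_k$ be the orthogonal projection onto the sum of the row spaces of $B_1,\dots,B_k$, with $\Pi_0=0$.

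Suppose that $|\Pi_{k-1}v|\le C_{k-1}$. Replacing $v$ by $\Pi_{k-1}v$ leaves the first $k-1$ terms unchanged. Minimality gives

$$
w_k\varphi_k(B_kv)\le\sum_{l\ge k}w_l\varphi_l(B_l\Pi_{k-1}v)\le nw_k\,\varphi_+\big(C_{k-1}\max_l\|B_l\|\big).
$$

This bounds $B_kv$ independently of the weights. Since $|\Pi_kv|\lesssim\max_{l\le k}|B_lv|$, it also bounds $\Pi_kv$. The induction ends at $\Pi_n=I$. ∎
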